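# Nearest Neighbor Clustering on Neighborhood Graphs: Consistent Partitions and the Price of Voronoi Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor clustering minimizes an objective function over unions of the Voronoi cells of a few random seed points. It is known to be consistent when the similarity function is fixed. We ask what it converges to on $k$-nearest neighbor graphs and $\varepsilon$-graphs, whose edges are much shorter than the cells. For the normalized cut with two clusters, we prove that it misses the optimal value by a factor $\tau_d>1$ which depends only on the dimension. Its partition nevertheless converges to an optimal one. This holds even on graphs where exact minimization fails, including the 1-nearest neighbor graph and $\varepsilon$-graphs with only $n^{2/(d+1)+o(1)}$ edges. The constant $\tau_d$ is the least relative area of a surface of Poisson–Voronoi facets that follows a hyperplane. We determine it up to an error exponentially small in $d$. In particular, $\tau_d\sim\sqrt{2d/\pi}$.

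**Keywords:** clustering, normalized cut, consistency, Voronoi tessellation, surface tension

## 1. Introduction

Bubeck and von Luxburg (2009) proposed nearest neighbor clustering as a way to optimize a clustering objective in polynomial time without giving up consistency. One picks $m$ seeds among the $n$ sample points and searches only through clusterings that split no Voronoi cell of the seeds. If $m$ is of order $\log n$, all candidates can be tried. For the normalized cut with a fixed similarity function, they proved that the quality of the result converges to the best possible quality. Their proof rests on continuity: changing a clustering on a set of small probability hardly changes its quality. So it does not matter that a union of cells has a jagged boundary.

In graph-based clustering, however, one usually connects each point to its $k$ nearest neighbors, or to all points within a small distance $\varepsilon$. The edges then shrink as the sample grows, and the limit of the cut is a weighted surface area. Surface area is not continuous in the sense above. With $\log n$ seeds the cells are far larger than the edges, and the graph charges for every facet of the boundary. Adding seeds need not help, just as finer staircases do not approach the length of a diagonal. What, then, does nearest neighbor clustering converge to?

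It turns out that the jagged boundary has a price which never vanishes. This price is the same at every location, in every direction, and for both kinds of graph. It therefore multiplies the limit objective by a constant and leaves its minimizers unchanged. Moreover, the restriction to unions of cells protects against a severe form of overfitting. The algorithm needs many edges across the boundary of each cell, but it does not need the graph to be connected, or even to have a large component.

In Section 2 we give an example of this overfitting and state the consistency theorem. Section 3 defines the constant and evaluates it in high dimension. Section 4 spells out the consequences for the two graphs. Related work and remaining questions are discussed in Sections 5 and 6. The proofs are in the appendix.

## 2. (In)Consistency on Neighborhood Graphs

Let $d\ge2$ and let $\mathcal X\subset\mathbb R^d$ be open, bounded and connected, with Lipschitz boundary. The points $X_1,\dots,X_n$ are drawn i.i.d. from a distribution $P$ with a density $p$ that is continuous and positive on $\overline{\mathcal X}$. We consider two clusters and identify a clustering with a set $A\subset\mathbb R^d$.

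In the *$\varepsilon$-graph*, an ordered pair $(x,y)$ of distinct sample points is an edge if $|x-y|\le\varepsilon$. In the *kNN graph*, it is an edge if $y$ is among the $k$ nearest neighbors of $x$. Both $\varepsilon$ and $k$ may depend on $n$. Writing $\kappa$ for the volume of the unit ball, we treat both graphs at once with the following notation.

| | length scale $r=r_n$ | edge profile $\eta_n(t)$ | cut weight $\rho$ | volume weight $\omega$ |
|---|---|---|---|---|
| $\varepsilon$-graph | $\varepsilon$ | $1_{t\le1}$ | $p^2$ | $p^2$ |
| kNN graph | $(k/(\kappa n))^{1/d}$ | $\mathbb P(\mathrm{Poisson}(kt^d)<k)$ | $p^{1-1/d}$ | $p$ |

The numbers $\sigma_n=\int\eta_n(|z|)|z_1|\,dz$ are bounded away from $0$ and $\infty$. Set
$$\mathrm{cut}_n(A)=\frac{\#\{\text{edges with exactly one endpoint in }A\}}{\sigma_nn^2r^{d+1}},\qquad \mathrm{vol}_n(A)=\frac{\#\{\text{edges starting in }A\}}{\kappa n^2r^d}.$$
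Their counterparts on the underlying space are
$$\mathrm{cut}(A)=\int_{\mathcal X}\rho\,d|D1_A|,\qquad \mathrm{vol}(A)=\int_{A\cap\mathcal X}\omega .$$
Here $|D1_A|$ is the perimeter measure, which for a piecewise smooth set is surface area on $\partial A$. The empirical and the true normalized cut are
$$Q_n(A)=\frac{\mathrm{cut}_n(A)}{\mathrm{vol}_n(A)}+\frac{\mathrm{cut}_n(A)}{\mathrm{vol}_n(A^c)},\qquad Q(A)=\frac{\mathrm{cut}(A)}{\mathrm{vol}(A)}+\frac{\mathrm{cut}(A)}{\mathrm{vol}(A^c)}.$$
The normalizing constants have no effect on the minimizers of $Q_n$.

For a locally finite set $S$, let $\mathcal A(S)$ be the family of unions of its Voronoi cells. We take the seeds to be $S=\{X_1,\dots,X_m\}$. Following Bubeck and von Luxburg, we impose a minimal cluster size. Fix $a\in(0,1/2)$. Let $\mathcal F$ consist of the measurable sets with $\mathrm{vol}(A)/\mathrm{vol}(\mathcal X)\in[a,1-a]$, and let $\mathcal F_n$ consist of the sets in $\mathcal A(S)$ that satisfy the same constraint for $\mathrm{vol}_n$. Nearest neighbor clustering returns
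$$A_n\in\operatorname*{argmin}_{A\in\mathcal F_n}Q_n(A).$$
If $\mathcal F_n$ is empty, the output is arbitrary and its value is counted as infinite. We write $Q^*=\min_{\mathcal F}Q$. This minimum is attained and positive.

### 2.1 An Example of Overfitting

On a sparse graph, minimizing over all partitions can go wrong on the sample points themselves, whatever extension to new points is used.

**Example 1 (Every set looks like a perfect cluster)** *Consider the $\varepsilon$-graph with $n\varepsilon^d\to0$. The expected number of self-avoiding paths with $j$ edges is at most $n(Cn\varepsilon^d)^j$. So with probability tending to one, all components have diameter at most $\varepsilon\lceil\log n\rceil\to0$. Given any set $B$, take the union of the components that meet $B$. It cuts no edge, and it agrees with $B$ outside a vanishing neighborhood of $\partial B$.*

### 2.2 Main Result

**Theorem 1 (Limit of nearest neighbor clustering)** *For either graph, assume that*
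$$m\to\infty,\qquad mr^d\to0,\qquad \frac{n^2r^{d+1}}{m^{1-1/d}}\to\infty. \tag{1}$$
*Then, with the constant $\tau_d>1$ defined in Section 3, the following hold in probability:*

1. $Q_n(A_n)\to\tau_d\,Q^*$.
2. $\inf\{P(A_n\triangle A^*):A^*\in\mathcal F,\ Q(A^*)=Q^*\}\to0$.

The first condition says that the cells become small, and the second that the edges are smaller still. The third says that many edges cross the boundary of a typical cell. It involves no logarithmic factor, and it marks the point where overfitting begins.

**Proposition 2 (Too many seeds)** *For the $\varepsilon$-graph, assume that $m\to\infty$, $m\varepsilon^d\to0$ and $n^2\varepsilon^d/m\to\infty$, but $n^2\varepsilon^{d+1}/m^{1-1/d}\to0$. Let $B$ be any set with $P(\partial B)=0$ and $\mathrm{vol}(B)/\mathrm{vol}(\mathcal X)\in(a,1-a)$. Then there are sets $B_n$ with $P(B_n\triangle B)\to0$ in probability which, with probability tending to one, minimize $Q_n$ over $\mathcal F_n$.*

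## 3. The Price of Voronoi Boundaries

Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Let $H=\{x:x_d>0\}$ and $D=(-\frac12,\frac12)^{d-1}\times(-1,1)$. Write $\mathrm{Per}(A;D)=|D1_A|(D)$, so that $\mathrm{Per}(H;D)=1$. We look for the union of cells with the least boundary among those close to $H$:
$$Y(\lambda,\Lambda)=\min_{A\in\mathcal A(\Pi_\lambda)}\big\{\mathrm{Per}(A;D)+\Lambda|(A\triangle H)\cap D|\big\},\qquad \tau_d=\sup_{\Lambda>0}\ \liminf_{\lambda\to\infty}\ \mathbb EY(\lambda,\Lambda).$$
A constant of this kind is called a surface tension. The obvious candidate for $A$ is the union of the cells whose seeds lie in $H$. We will see that it costs
$$c_d=d\int_{\mathbb S^{d-1}}|\nu_d|\,d\nu=\frac{d\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\sim\sqrt{\frac{2d}{\pi}},$$
where $d\nu$ is the uniform probability measure on the sphere.

**Theorem 3 (Value of the surface tension)** *For every $d\ge2$ we have $1<\tau_d\le c_d$. For all sufficiently large $d$,*
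$$c_d-e^{-d/1000}\le\tau_d\le c_d .$$

For instance, $\tau_2\le4/\pi$ and $\tau_3\le3/2$. The main content is the last lower bound. A minimizing surface may relabel cells in any way and wander in search of favorable regions. In high dimension, all this freedom gains only an exponentially small amount.

The idea of the proof is to send flow upward through nearly every facet at full capacity. In high dimension, the inflow and outflow of a typical cell then agree up to an exponentially small error. Consequently, the flow gives a lower bound for all surfaces in a typical region of exponentially large diameter. A percolation argument extends this bound to arbitrarily large scales.

## 4. Nearest Neighbor Clustering with the Two Standard Graphs

The last quantity in (1) equals $(nr^d)^2/(mr^d)^{1-1/d}$. Hence the third condition follows from the second whenever the average degree is bounded below.

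### 4.1 The kNN Graph

Here (1) reduces to $m\to\infty$ and $mk/n\to0$. For every sequence $1\le k=o(n)$ we can choose such an $m$ with $m\le\log n$. The optimal partition is then recovered in polynomial time. In particular, one neighbor per point is enough.

### 4.2 The ε-Graph

A suitable $m\le\log n$ exists as soon as $\varepsilon\to0$ and $n^2\varepsilon^{d+1}\to\infty$. The second requirement only says that the expected number of edges crossing a fixed hyperplane diverges. It allows graphs with $n^{2/(d+1)+o(1)}$ edges, in which almost every point is isolated. If also $n\varepsilon^d\to0$, Theorem 1 and Proposition 2 place the onset of overfitting at $m\asymp(n^2\varepsilon^{d+1})^{d/(d-1)}$.

On denser graphs we can compare with the exact discrete optimum. Müller and Penrose (2020, Theorem 2.1 and Equation 2.11) proved the following. If $\varepsilon\to0$ and $n\varepsilon^d/\log n\to\infty$, then the minimum of $Q_n$ over all bipartitions of the sample converges almost surely to the unconstrained minimum of $Q$. Dividing the limit in Theorem 1 by theirs gives the approximation ratio of the algorithm.

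**Corollary 4 (Approximation ratio)** *Assume that $n\varepsilon^d/\log n\to\infty$, $m\to\infty$ and $m\varepsilon^d\to0$. Let $a$ be so small that $\mathcal F$ contains an unconstrained minimizer of $Q$. Then the ratio of the normalized cut of $A_n$ to the smallest normalized cut of the $\varepsilon$-graph converges to $\tau_d$ in probability, for every domain and density as in Section 2.*

## 5. Relation to Previous Work

### 5.1 Limits of Graph Cuts

Maier et al. (2013) identified the limit of the normalized cut of a fixed hyperplane, and its dependence on the type of graph. Consistency of exact minimizers was proved for $\varepsilon$-graphs by García Trillos et al. (2016) and Müller and Penrose (2020), and for kNN graphs by García Trillos (2019). These results assume that the degree grows faster than $\log n$. Example 1 shows that no result on exact minimizers can cover the range of Theorem 1.

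Arias-Castro et al. (2012) also minimize over a restricted class, namely sets of controlled reach. They assume a uniform density and $n\varepsilon^{2d+1}\to\infty$. Their sets are smooth, so no factor $\tau_d$ arises.

### 5.2 Surfaces in Random Tessellations

The closest work on minimizing interfaces is that of Braides and Piatnitski (2022). They count the edges of the boundary of a union of planar Poisson–Voronoi cells, and show that the limit is a constant multiple of the perimeter. Alicandro et al. (2015) treat general dimensions for random point sets without large holes or clumps. In both papers the constant is given by a limit formula and is not evaluated. We borrow two ideas from this literature: the blow-up method of Fonseca and Müller (1992), and the removal of irregular regions by percolation arguments.

If each cell is labeled by the position of its seed, one obtains the Poisson–Voronoi approximation of a set. Its area is known to be off by a constant factor (Thäle and Yukich, 2016). The number $c_d$ also occurs as a distortion constant in Edelsbrunner and Nikitenko (2020). These results concern prescribed surfaces and give no lower bound for minimizing ones. Alishahi and Sharifitabar (2008) showed that the volume of a typical cell has exponentially small variance in high dimension. Our Lemma 7 is a bound of the same kind for general sums over its facets.

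## 6. Discussion

On neighborhood graphs, consistency of the value and consistency of the partition come apart. Nearest neighbor clustering can lose a factor of order $\sqrt d$ in the objective while misclassifying a vanishing fraction of the points. Comparing it with other algorithms by objective values alone can therefore be misleading.

The randomness of the cells matters as well. For the cells of a cubic grid, a surface with unit normal $\nu$ costs $\|\nu\|_1$ per unit area. This factor varies between $1$ and $\sqrt d$, so it does not cancel from the minimization.

We have treated only two clusters, and we give no rate of convergence. We do not know $\tau_d$ exactly in any fixed dimension, and the exponent in Theorem 3 has not been optimized. The regime in which cells and edges have comparable size also remains open.

## Appendix A. Proofs

We use standard facts on functions of bounded variation from Ambrosio et al. (2000, Chapter 3): compactness, smooth approximation, the coarea formula, the relative isoperimetric inequality and De Giorgi's blow-up theorem. We write $\mathrm{TV}(u;O)=|Du|(O)$. For the Campbell and Mecke formulas see Last and Penrose (2017). For the Efron–Stein and Hoeffding inequalities see Boucheron et al. (2013). Constants $C,c>0$ may change from line to line.

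For a seed set $S$, let $C_s$ be the cell of $s$, let $F_{st}=C_s\cap C_t$, and let $|F_{st}|$ be its area. Let $s(x)$ be the seed nearest to $x$, and put $u_S(x)=u(s(x))$. A function is *simple* if it is constant on cells. We call $S$ *$\delta$-dense* in $O$ if every point of $O$ is within distance $\delta$ of $S$. The $\delta$-neighborhood of $O$ is denoted by $O^\delta$.

### A.1 Tools

The first lemma lets us modify simple functions without any control of the shape of the cells.

**Lemma 5** *Let $\widehat O$ be the union of the segments joining the points of $O$ to their nearest seeds. If $u$ and $\zeta$ are Lipschitz, $0\le\zeta\le1$, and $v$ is simple, then*
$$\mathrm{TV}(u_S;O)\le d\,\mathrm{Lip}(u)|\widehat O|,\qquad \mathrm{TV}(\zeta_Sv;O)\le\mathrm{TV}(v;O)+2d\,\mathrm{Lip}(\zeta)\int_{\widehat O}|v|.$$
*Moreover, every bounded cell satisfies*
$$\sum_t|F_{st}|\,|s-t|=2d\,|C_s|. \tag{2}$$

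**Proof** The pyramid with apex $s$ and base $F_{st}\cap O$ has volume $|F_{st}\cap O||s-t|/(2d)$. These pyramids have disjoint interiors and lie in $C_s\cap\widehat O$. For $O=\mathbb R^d$ they fill a bounded cell, which gives (2). Across $F_{st}$, the jump of $u_S$ is at most $\mathrm{Lip}(u)|s-t|$. The jump of $\zeta_Sv$ is at most $|v(s)-v(t)|+\mathrm{Lip}(\zeta)|s-t||v(s)|$. Now sum over the facets, each of which is the base of two pyramids. ■

Next we fix a smoothing kernel. Let $\chi_0$ be a smooth even probability density supported in $[-\frac12,\frac12]$. Let $\varphi_1$ be the convolution of $1_{[-1/2,1/2]}$ with $d\chi_0(d\,\cdot)$, and put $\varphi(x)=\prod_i\varphi_1(x_i)$. Then $0\le\varphi\le1$, the support of $\varphi$ lies in the centered cube of side $1+1/d$, and its first two derivatives are bounded by $Cd^3$ with $C$ absolute. Put
$$\varphi_h=h^{-d}\varphi(\cdot/h),\qquad w_A=\varphi_h*1_A .$$
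Each partial derivative of $w_A$ is bounded by $1/h$.

Given $\theta\in(0,\frac14]$, call $x$ a *transition point* of $A$ if $\theta/2\le w_A(x)\le1-\theta/2$. At such a point,
$$(\varphi_h*|D1_A|)(x)\ge\frac{w_A(x)(1-w_A(x))}{\sqrt d\,h}\ge\frac{\theta}{4\sqrt d\,h}. \tag{3}$$
To see the first inequality, take $h=1$. By unimodality, the distribution function $\Phi$ of $\varphi_1$ satisfies $\Phi(1-\Phi)\le\varphi_1$. Hence $\iint|f(y)-f(z)|\varphi_1(y)\varphi_1(z)\,dy\,dz\le2\int\varphi_1\,d|Df|$ in one dimension. Apply this one coordinate at a time to $2w_A(1-w_A)=\mathbb E|1_A(Z)-1_A(Z')|$, where $Z,Z'$ are independent with density $\varphi(x-\cdot)$.

The second lemma turns local bounds that hold with high probability into global ones. Tile an open cube $W$ by closed *boxes* of side $b=\theta h/(2d)$, and suppose that each box is declared good or bad.

**Lemma 6** *Let $\alpha\in(0,\frac12]$. There is a set $U$, determined by the bad boxes and containing them, with the following properties.*

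*(a) Suppose that each box is bad with probability at most $q$. Suppose also that, for an integer $J$, boxes whose centers have pairwise $\ell^\infty$-distance at least $Jb$ have independent states. If $\beta:=2e\,6^dq^{\alpha/J^d}\le\frac12$, then $\mathbb E|U|\le2\beta|W|$.*

*(b) Let $\|\cdot\|\le t|\cdot|$ be a seminorm, $A$ a set, $c_0>0$, and $g\ge0$ a function. Suppose that*
$$g\ge\max\{\|\nabla w_A\|,\ c_0/h\}\quad\text{at all transition points in good boxes.} \tag{4}$$
*Then there is a Lipschitz function $v:W\to[0,1]$ with $|v-w_A|\le\theta$ outside $U$ and*
$$\int_W\|\nabla v\|\le\Big(1+\frac{2\alpha t\sqrt d}{c_0}\Big)\int_Wg .$$

**Proof** Call a set of $j$ boxes *poor* if its union is connected and more than $\alpha j$ of its boxes are bad. Enclose it in a closed subcube of $\overline W$ of side at most $jb$, its *hull*. Let $U$ be the union of the hulls of all poor sets.

(a) At most $(e3^d)^j$ connected sets of size $j$ contain a given box. Any $i$ boxes include at least $i/J^d$ with independent states. So a given set of size $j$ is poor with probability at most $2^jq^{\alpha j/J^d}$. Since $j^d\le2^{dj}$, we get $\mathbb E|U|\le|W|\sum_{j\ge1}\beta^j$.

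(b) Let $\bar w$ be $w_A$ truncated to $[\theta,1-\theta]$. Call a box *active* if it meets $\{\theta\le w_A\le1-\theta\}$. The function $w_A$ varies by at most $\theta/2$ on a box, so active boxes consist of transition points. Outside them, $\nabla\bar w=0$.

Let $\Gamma$ be a connected component of the union of the active boxes. The field $1_\Gamma\nabla\bar w$ equals $\nabla\bar w$ near $\Gamma$ and vanishes off $\Gamma$. It is therefore locally a gradient, and hence the gradient of a Lipschitz function $v_\Gamma$ on $W$. If $\Gamma$ is poor, the complement of its hull in $W$ is connected or empty, because $d\ge2$. We may thus take $v_\Gamma=0$ there.

Let $v$ be $\bar w-\sum_{\Gamma\text{ poor}}v_\Gamma$, truncated to $[0,1]$. It equals $\bar w$ outside $U$. Its gradient is either $0$ or $\nabla w_A$, and it vanishes outside the components that are not poor. In those components, the number of bad boxes is at most $2\alpha$ times the number of good ones. A bad box contributes at most $t\sqrt d\,b^d/h$ to $\int\|\nabla v\|$. A good box contributes at most its integral of $g$, and this integral is at least $c_0b^d/h$. ■

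### A.2 Proof of Theorem 3

#### A.2.1 The Upper Bound

Let $H_z$ be the union of the cells of $\Pi=\Pi_\lambda$ whose seeds satisfy $s_d>z$. Let $W_0=(-\frac12,\frac12)^d$. By stationarity and the coarea formula,
$$\mathbb E\,\mathrm{Per}(H_0;D)\le\int_{\mathbb R}\mathbb E\,\mathrm{Per}(H_z;W_0)\,dz=\mathbb E\,\mathrm{TV}((x_d)_\Pi;W_0).$$
Write $\mathbb E^0$ for expectation with an additional seed at the origin. By Campbell's formula, isotropy and (2), the right side equals
$$\frac\lambda2\,\mathbb E^0\sum_t|F_{0t}||t_d|=\frac\lambda2\cdot\frac{c_d}d\cdot2d\,\mathbb E^0|C_0|=c_d .$$
Also $\mathbb E|(H_0\triangle H)\cap D|\to0$. Hence $\limsup_\lambda\mathbb EY(\lambda,\Lambda)\le c_d$ for every $\Lambda$.

#### A.2.2 A Criterion for Lower Bounds

Let $A$ attain $Y=Y(\lambda,\Lambda)$, and let $h$ be a fixed multiple of $\lambda^{-1/d}$. Choose a centered cube $W$ with $W+[-3h,3h]^d\subset D$ whose side $l$ is a multiple of $b$ and tends to $1$ as $\lambda\to\infty$. Integrating $\partial_dv$ against $1-2|x_d|/l$ shows that every Lipschitz function $v$ satisfies
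$$\int_W|\partial_dv|\ge l^{d-1}-\frac2l\,\|v-1_H\|_{L^1(W)}. \tag{5}$$
Moreover, $\|w_A-1_H\|_{L^1(W)}\le Y/\Lambda+O(h)$. Suppose that both parts of Lemma 6 apply, with the seminorm $\|\xi\|=t|\xi_d|$. Then, as $\lambda\to\infty$,
$$\Big(1+\frac{2\alpha t\sqrt d}{c_0}\Big)\,\mathbb E\int_Wg\ \ge\ t\Big(1-2\theta-4\beta-\frac{2c_d}\Lambda\Big)-o(1). \tag{6}$$

#### A.2.3 The Strict Inequality

Take $\theta=\frac18$, $\alpha=\frac12$ and $h=L\lambda^{-1/d}$. Call the box with center $z$ good if:

- $\Pi$ is $h$-dense in $z+[-h,h]^d$;
- inside this cube, the facets whose unit normal satisfies $|\nu_d|>1-\delta$ have total area at most $\theta h^{d-1}/(8\sqrt d)$.

This event depends only on the points in $z+[-2h,2h]^d$, so $J$ depends only on $d$. Almost surely no facet is horizontal. Choosing first $L$ large and then $\delta$ small, we obtain $\beta\le\frac1{16}$.

Put $g=\varphi_h*|D1_A|-|\partial_dw_A|$, so that $g\ge\varphi_h*\big((1-|\nu_d|)|D1_A|\big)$. By (3) and $\varphi_h\le h^{-d}$, condition (4) holds with $c_0=\delta\theta/(8\sqrt d)$ and $t=c_0/\sqrt d$. We have
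$$Y\ge\int_W|\partial_dw_A|+\int_Wg .$$
Apply (5) to the first term and (6) to the second. Letting $\lambda\to\infty$ and then $\Lambda\to\infty$ gives $\tau_d\ge1+t/4$.

#### A.2.4 High Dimension

In this part all constants are absolute and $d$ is large. We choose the unit of length so that $\lambda\kappa=1$. Condition (4) is invariant under this change of scale.

**Lemma 7** *Add a seed at the origin. For a measurable function $f$ with $|f|\le1$, put $Z_f=(2d\kappa)^{-1}\sum_t|F_{0t}||t|f(t)$. Then $\mathrm{Var}\,Z_f\le96e^{-d/32}$.*

**Proof** The ray in direction $\nu$ leaves $C_0$ at a distance $R(\nu)$, through the facet shared with a seed $t(\nu)$. Put $V(\nu)=R(\nu)^d$. Computing the volumes of the pyramids in polar coordinates gives
$$Z_f=\int V(\nu)f(t(\nu))\,d\nu. \tag{7}$$
We have $R(\nu)\ge u$ exactly when the open ball $B(u\nu,u)$ contains no seed. So $V(\nu)$ is a standard exponential variable.

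Adding a point $y$ cannot increase $V(\nu)$. It affects the direction $\nu$ only if $y\in B_\nu:=B(R(\nu)\nu,R(\nu))$. The directions with $\langle\nu,y\rangle\ge|y|/4$ form a cap of measure at most $e^{-d/32}$. For all other directions, $y\in B_\nu$ implies $|y|<R(\nu)/2$. By Cauchy–Schwarz, the resulting change $\Delta_y$ of $Z_f$ satisfies
$$\Delta_y^2\le8e^{-d/32}\int V^2\,1_{y\in B_\nu}\,d\nu+8\int V^2\,1_{|y|<R/2}\,d\nu .$$
The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) states that $\mathrm{Var}\,Z_f\le\lambda\int\mathbb E\Delta_y^2\,dy$. The right side is at most $8(e^{-d/32}+2^{-d})\mathbb EV^3$, and $\mathbb EV^3=6$. ■

**The flow.** Let $j(y)=\mathrm{sign}(y_d)1_{|y|\ge1/2}$. We send the amount $|F_{st}|j(t-s)$ from $s$ to $t$. This flow has two errors at each seed:
$$\Theta_s=\sum_t|F_{st}|j(t-s),\qquad \Xi_s=\frac12\sum_t|F_{st}|j(t-s)(t-s)-c_d|C_s|e_d .$$
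Define $\mathrm{err}(x)=(|\Theta_s|+|\Xi_s|)/|C_s|$ for $x\in C_s$. By (2), $\mathrm{err}\le6d$.

We have $\Theta_0=\kappa Z_f$ with $f(y)=2d\,j(y)/|y|$, and its mean is zero by symmetry. Coordinatewise, $\Xi_0=\kappa Z_f$ with $f(y)=d\,j(y)y/|y|-c_de_d$. By isotropy, (7) and Cauchy–Schwarz,
$$\kappa^{-1}|\mathbb E^0\Xi_0|=c_d\,\mathbb E^0\int V(\nu)1_{|t(\nu)|<1/2}\,d\nu\le\sqrt2\,c_d\,2^{-d/2}.$$
Lemma 7 and Campbell's formula now give
$$\mathbb E\,\mathrm{err}(x)=\kappa^{-1}\mathbb E^0(|\Theta_0|+|\Xi_0|)\le Cd^2e^{-d/64}. \tag{8}$$

**Good boxes.** Put $G=e^{d/900}$ and
$$\theta=G^{-1},\qquad\alpha=G^{-4},\qquad\ell=G^3,\qquad h=G^8 .$$
The right side of (8) is at most $G^{-12}$. For a box with center $z$, let $B_z$ be the concentric cube of side $(1+2/d)h$. Its volume is at most $e^2h^d$. Call the box good if $\Pi$ is $\ell$-dense in $z+[-h,h]^d$ and the average of $\mathrm{err}$ over $B_z$ is at most $2G^{-12}$. This depends only on the points in $z+[-2h,2h]^d$, so we can take $J\le G^2$.

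By a covering argument, the density requirement fails with probability at most $(C\sqrt d\,h/\ell)^d\exp(-(\ell/2)^d)$. If it holds, every cell meeting $B_z$ lies within distance $\ell$ of its seed. Let $\mathrm{err}'$ equal $\mathrm{err}$ on cells with this property and zero elsewhere. Then $\mathrm{err}'(x)$ depends only on the points within distance $3\ell$ of $x$.

The average of $\mathrm{err}'$ over $B_z$ is a mixture of averages over shifted grids with spacing at least $7\ell$ and at least $(h/(8\ell))^d$ points. Each grid average has i.i.d. terms in $[0,6d]$. By Jensen's inequality, Hoeffding's bound on the moment generating function also holds for the mixture. So the mixture exceeds $2G^{-12}$ with probability at most
$$\exp\big(-2(G^5/8)^dG^{-24}/(6d)^2\big).$$
Altogether $q\le\exp(-G^{5d/2})$. Hence $\beta\le2e\,6^d\exp(-G^{d/2-4})\le\theta$.

**The local bound.** Let $x$ lie in a good box, and write $\chi=\varphi_h(x-\cdot)$. Define
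$$g_1(x)=\sum_{s\in A,\ t\notin A}|F_{st}|\,\frac{\chi(s)+\chi(t)}2,$$
and put $g_1=0$ on bad boxes. All facets involved lie in $D$, so $\int_Wg_1\le\mathrm{Per}(A;D)$. Because $j$ is odd and $|j|\le1$,
$$g_1(x)\ge\Big|\sum_{s\in A}\sum_t|F_{st}|\,j(t-s)\,\frac{\chi(s)+\chi(t)}2\Big| .$$
Only cells inside $B_z$ contribute, and their neighbors satisfy $|t-s|\le2\ell$. By Taylor's formula and (2), the inner sum equals
$$c_d\int_{C_s}\partial_d\chi+\chi(s)\Theta_s+\langle\nabla\chi(s),\Xi_s\rangle+O\big(d\ell\,\|\nabla^2\chi\|_\infty|C_s|\big).$$
Both $|\chi|$ and $|\nabla\chi|$ are at most $h^{-d}$, and $\|\nabla^2\chi\|_\infty\le Cd^3h^{-d-2}$. Summing over $s\in A$ gives
$$c_d|\partial_dw_A(x)|\le g_1(x)+2e^2G^{-12}+Cd^4\ell h^{-2}\le g_1(x)+G^{-11}.$$

Let $c_0=\theta^2/(4\sqrt d)$, so that $c_0/h\ge G^{-11}$. By (3), the function $g=g_1+\theta\,\varphi_h*|D1_A|$ satisfies (4) with $t=c_d$. Also $\int_Wg\le(1+\theta)Y$ and $2\alpha c_d\sqrt d/c_0\le\theta$. Thus (6) yields
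$$(1+\theta)^2\tau_d\ge c_d(1-6\theta).$$
Therefore $\tau_d\ge c_d-8c_de^{-d/900}\ge c_d-e^{-d/1000}$ for large $d$. ■

### A.3 A Local Form of the Surface Tension

From now on $d$ is fixed. The definition of $\tau_d$ concerns flat interfaces in expectation. We need a statement that holds for all interfaces at once.

**Lemma 8** *For fixed $\Lambda$, $\mathrm{Var}\,Y(\lambda,\Lambda)\to0$ as $\lambda\to\infty$.*

**Proof** Tile space by cubic blocks of small diameter $\delta$. With probability tending to one, every block meeting $D^1$ contains a seed. Since $0\le Y\le\Lambda$, we may condition on this event. The blocks remain independent.

Let $A$ be optimal. Resample the block with center $z$, and call the new value $Y'$. Near $D$, nearest seeds change only in $B(z,2\delta)$. Let $B=B(z,8\delta)$ and suppose that $|A\cap B|\le|B|/2$. Otherwise we modify the complement of $A$ in the same way.

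Let $\zeta$ be a $1/\delta$-Lipschitz function with values in $[0,1]$, equal to $0$ on $B(z,4\delta)$ and to $1$ outside $B(z,5\delta)$. Apply Lemma 5 on $D\cap B(z,7\delta)$, and then the coarea formula. This gives a level set $A'$ of $\zeta_\Pi1_A$ with
$$\mathrm{Per}(A';D)\le\mathrm{Per}(A;D)+\frac{2d}\delta|A\cap B|,\qquad A'\triangle A\subset A\cap B .$$
The set $A'$ contains no seed in $B(z,4\delta)$. Within $D$ it is therefore also a union of cells of the resampled configuration. Hence
$$(Y'-Y)_+\le(2d/\delta+\Lambda)|A\cap B|\le C\delta^{d-1}.$$
If $B\subset D$, the relative isoperimetric inequality also bounds the middle term by $C\,\mathrm{Per}(A;B)$. The balls $B$ have bounded overlap, $O(\delta^{1-d})$ of them meet $\partial D$, and those disjoint from $D$ have no influence. Thus $\sum(Y'-Y)_+^2\le C\delta^{d-1}$, where the sum is over blocks. By the Efron–Stein inequality, $\limsup_\lambda\mathrm{Var}\,Y\le C\delta^{d-1}$. Let $\delta\to0$. ■

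**Lemma 9** *Let $\gamma>0$. With probability tending to one as $\lambda\to\infty$, all $A\in\mathcal A(\Pi_\lambda)$ and $x\in[-1,1]^d$ satisfy*
$$\tau_d|\nabla(\varphi*1_A)(x)|\le(\varphi*|D1_A|)(x)+\gamma .$$

**Proof** It suffices to show that every sequence $\lambda_i\to\infty$ has a subsequence along which, almost surely, the assertion eventually holds. Put $\tau(\Lambda)=\liminf_\lambda\mathbb EY(\lambda,\Lambda)$. Fix a countable dense family of similarity transformations $T$. By Lemma 8 there is a subsequence such that, almost surely, for each such $T$ and each $\Lambda\in\mathbb N$, the value of $Y$ for $T^{-1}\Pi_{\lambda_i}$ has lower limit at least $\tau(\Lambda)$. Fix such an outcome.

Suppose that, along a further subsequence, sets $A_i\in\mathcal A(\Pi_{\lambda_i})$ converge to $A$ locally in $L^1$ on an open set $O$, and that $|D1_{A_i}|\to\mu$ vaguely on $O$. We claim that $\mu\ge\tau_d|D1_A|$. If $T$ has scale factor $l$ and $T\overline D\subset O$, then
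$$\mu(T\overline D)+\frac\Lambda l\,|(A\triangle TH)\cap TD|\ge\tau(\Lambda)\,l^{d-1}.$$
This holds for the dense family, and hence for all such $T$ by upper semicontinuity. Center $T$ at a point of the reduced boundary of $A$, with $TH$ the tangent half-space, and let $l\to0$. By De Giorgi's theorem, the second term is $o(l^{d-1})$ and $|D1_A|(T\overline D)\sim l^{d-1}$. Differentiating $\mu$ with respect to $|D1_A|$ and letting $\Lambda\to\infty$ proves the claim.

Now suppose that the assertion fails for infinitely many pairs $(A_i,x_i)$, where we may assume $x_i\to x$. Its left side is bounded. So the perimeters of the $A_i$ are locally bounded on $O=\{\varphi(x-\cdot)>0\}$, and we can extract limits $A$ and $\mu$ as above. For $\delta>0$, the function $f_\delta=(\varphi(x-\cdot)-\delta)_+$ has compact support in $O$. Therefore
$$\tau_d\Big|\int_A\nabla f_\delta\Big|\le\int f_\delta\,d\mu\le\liminf_i\,(\varphi*|D1_{A_i}|)(x_i).$$
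As $\delta\to0$, the left side tends to $\lim_i\tau_d|\nabla(\varphi*1_{A_i})(x_i)|$. This is a contradiction. ■

### A.4 Proof of Theorem 1

#### A.4.1 Edges and Volumes

Dividing the last quantity in (1) by suitable powers of $mr^d$ shows that
$$n^2r^d/m\to\infty,\qquad n/m\to\infty,\qquad nr/m^{1-1/d}\to\infty. \tag{9}$$
Let $\pi_n(x,y)$ be the probability that $(x,y)$ is an edge when $x,y\in\mathcal X$ are added to a sample. The sample may have any fixed size $(1+o(1))n$, or a Poisson size with such a mean. Put $\psi=1$ for the $\varepsilon$-graph and $\psi=p^{1/d}$ for the kNN graph, so that $\rho=p^2\psi^{-d-1}$. Then
$$\pi_n(x,y)\le Ce^{-c|x-y|^d/r^d},\qquad \pi_n(x_n,x_n+r\xi)-\eta_n(\psi(x)|\xi|)\to0, \tag{10}$$
where the limit holds whenever $x_n\to x\in\mathcal X$ and $\psi(x)|\xi|\ne1$. Likewise $\eta_n(t)\le Ce^{-ct^d}$.

For the $\varepsilon$-graph these statements are immediate. For the kNN graph, $\pi_n(x,y)$ is the probability that fewer than $k$ points fall in $B(x,|x-y|)$. This ball has mass at least $c|x-y|^d$, so Chernoff's bound gives the inequality. The limit follows from Poisson approximation along subsequences with $k$ bounded, and from the law of large numbers along those with $k\to\infty$.

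**Lemma 10** *If $r\to0$, $m/n\to0$ and $n^2r^d/m\to\infty$, then $\sup_{A\in\mathcal A(S)}|\mathrm{vol}_n(A)-\mathrm{vol}(A)|\to0$ in probability.*

**Proof** For the kNN graph, $\mathrm{vol}_n$ is the empirical measure, and we discard the seeds. For the $\varepsilon$-graph, we discard the edges incident to seeds. In both cases the expected loss is $O(m/n)$. Conditionally on $S$, the mean of the remaining measure has a density converging to $\omega$ in $L^1$. Its value on a cell $C_s$ is a normalized binomial variable or U-statistic of order two, with variance at most $CP(C_s)\big(n^{-1}+(n^2r^d)^{-1}\big)$. By Cauchy–Schwarz, the sum of the $m$ standard deviations tends to zero. ■

#### A.4.2 The Lower Bound

**Lemma 11** *Under (1), every subsequence has a further subsequence along which the following holds almost surely. Suppose that $B_n\in\mathcal A(S)$ and that $\mathrm{cut}_n(B_n)$ has a finite limit along some sequence of indices. Then a subsequence of these $B_n$ converges in $L^1(\mathcal X)$ to a set $B$ with $\tau_d\,\mathrm{cut}(B)\le\lim\mathrm{cut}_n(B_n)$.*

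**Proof** *Step 1: good boxes.* Fix a cube $W$ with $\overline W\subset\mathcal X$ and $P(W)<\frac12$. Fix $\theta\in(0,\frac14]$ and $0<t<\tau_d\inf_W\rho$, and put $c_0=\theta\inf_W\rho/(8\sqrt d)$. For a large constant $L$, choose $h\sim Lm^{-1/d}$ such that $b$ divides the side of $W$. For $A\in\mathcal A(S)$ define
$$g_A(x)=\frac1{\sigma_nn^2r^{d+1}}\sum\varphi_h(x-y),$$
where the sum runs over the edges $(y,y')$ of length at most $h$ that are cut by $A$.

Call the box with center $z$ good if $S$ is $h$-dense in $z+[-2h,2h]^d$ and, for every $A\in\mathcal A(S)$, the inequality in (4) holds at all transition points of this box with $g=g_A$ and $\|\cdot\|=t|\cdot|$. This depends only on the sample points in $z+[-3h,3h]^d$.

For the moment, replace the seeds and the other points by independent Poisson processes with intensities $mp$ and $(n-m)p$. Lemma 6(a) then applies with $J=\lceil12d/\theta\rceil$. Let $q_n(L)$ be the largest probability that a box is bad. We claim that
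$$\lim_{L\to\infty}\limsup_{n\to\infty}q_n(L)=0. \tag{11}$$

*Step 2: proof of (11).* Consider boxes with centers $z_n\to z$, and rescale by $1/h$ about $z_n$. The seeds in $[-3,3]^d$ converge in total variation to $\Pi_\lambda$ with $\lambda=L^dp(z)$. We may therefore condition on a fixed rescaled configuration that satisfies the density requirement. Then only finitely many polyhedral sets $A$ have to be considered.

Fix one of them, and a continuous function $f\ge0$ supported in $[-1,1]^d$. Sum $f((y-z_n)/h)$ over the cut edges $(y,y')$ of length at most $Tr$ that join two non-seeds, and divide by $\sigma_nn^2r^{d+1}h^{d-1}$. Since $r/h\to0$ and no seed lies on $\partial A$, the seeds have no influence on these edges for large $n$. By the Mecke formula and (10), the mean of the normalized sum is
$$\frac{p(z)^2}{\sigma_n}\int_{|\xi|\le T}\eta_n(\psi(z)|\xi|)\,|\xi_1|\,d\xi\ \int f\,d|D1_A|+o(1).$$
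The factor in front of the last integral tends to $\rho(z)$ as $T\to\infty$, uniformly in $n$.

For the variance, cover the possible starting points by $O((h/r)^{d-1})$ cubes of side $r$. Each cube contributes at most $CN(N-1)$ to the sum, where $N$ is Poisson with mean $O(nr^d)$. So its contribution has second moment $O((nr^d)^2+(nr^d)^4)$, and it is independent of all but $O(1)$ others. The variance of the normalized sum is thus
$$O\Big(\frac1{n^2r^{d+1}h^{d-1}}+(r/h)^{d-1}\Big),$$
which tends to zero by (1).

Apply this to the functions $f=(\varphi(x-\cdot)-\delta)_+$, with $\delta$ small and $x$ in a fine finite net. For any $\gamma>0$ we find that, with probability tending to one,
$$h\,g_A(z_n+hx)\ge\rho(z)(\varphi*|D1_A|)(x)-\gamma$$
for all $A$ and all $x$ in the rescaled box. On the right, $A$ is taken in rescaled coordinates. If $\gamma$ is small enough, this inequality, (3) and the event of Lemma 9 imply (4). That event and the density requirement have probability tending to one as $L\to\infty$, uniformly in $z$. This proves (11).

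*Step 3: passing to the limit.* Let $L=L_n\to\infty$ so slowly that $q_n\to0$ and $h\to0$. Choose $\alpha$ with $2\alpha t\sqrt d/c_0\le\theta$. Lemma 6(a) gives $\mathbb E|U_n|\to0$ in the Poisson model.

The same holds for the original sample. Indeed, restrict $N$ i.i.d. points to a region of mass $u\le\frac12$. At a configuration with $i$ points, the density of this law with respect to its Poisson version is
$$\frac{\mathbb P(\mathrm{Poisson}(N(1-u))=N-i)}{\mathbb P(\mathrm{Poisson}(N)=N)}\le C .$$
We apply this with $N=m$ and $N=n-m$. Now pass to a subsequence along which $|U_n|\to0$ almost surely, simultaneously for all rational choices of $W,\theta,t$.

Let $B_n$ be as in the statement. Let $\mu_n$ be the counting measure of the starting points of its cut edges, divided by $\sigma_nn^2r^{d+1}$. We may assume that $\mu_n\to\mu$ weakly on $\overline{\mathcal X}$ and that $1_{B_n}\to f$ weakly in $L^2(\mathcal X)$. Then $w_{B_n}\to f$ weakly on $W$, and $\limsup\int_Wg_{B_n}\le\mu(\overline W)$. The functions provided by Lemma 6(b) have an $L^1$ limit point $v$ with
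$$|v-f|\le\theta,\qquad t\,\mathrm{TV}(v;W)\le(1+\theta)\mu(\overline W).$$
The transition points in $W$ have volume at most $|U_n|+(h/c_0)\int_Wg_{B_n}\to0$. So $v$ is within $2\theta$ of $\{0,1\}$ almost everywhere.

Let $\theta\to0$ and $t\uparrow\tau_d\inf_W\rho$. We conclude that $f=1_B$ for a set $B$, and that
$$\tau_d\,\inf_W\rho\ \mathrm{Per}(B;W)\le\mu(\overline W).$$
Weak convergence of indicators to an indicator implies convergence in $L^1$. Finally, take a fine grid whose faces carry no perimeter of $B$, shrink its cubes slightly to rational ones, and sum over those inside $\mathcal X$. Refining the grid gives $\tau_d\,\mathrm{cut}(B)\le\mu(\overline{\mathcal X})$. ■

#### A.4.3 The Upper Bound

It is easier to approximate functions than sets. For a function $u$, put
$$\mathrm{cut}_n(u)=\frac1{\sigma_nn^2r^{d+1}}\sum_{\text{edges }(x,y)}|u(x)-u(y)|=\int_{\mathbb R}\mathrm{cut}_n(\{u>z\})\,dz .$$
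Choose $\delta_n\to0$ with $\delta_n\ge\sqrt r$ such that the event $\Omega_n=\{S\text{ is }\delta_n\text{-dense in }\mathcal X\}$ has probability tending to one.

**Lemma 12** *Assume (1). Let $u$ be continuous, piecewise affine and compactly supported, and let $\gamma>0$. There are simple functions $u_n$ such that $\sup_{\mathcal X}|u_n-u|\to0$ on $\Omega_n$ and*
$$\limsup_n\mathbb E\big[\mathrm{cut}_n(u_n)1_{\Omega_n}\big]\le\tau_d\int_{\mathcal X}\rho|\nabla u|+\gamma .$$

**Proof** Fix a small $\theta>0$, and put $\Lambda=\theta^{-2}$ and $\delta=\theta^3$. For a cube $R$ of side $l$, let $R_i$ be the concentric open cube of side $(1-2i\theta)l$.

*Step 1: a linear function on the unit cube.* Let $I=(-\frac12,\frac12)^d$. Call a finite set $\Sigma\subset I$ *regular* if it is $\delta$-dense in $I$. For regular $\Sigma$, define
$$\Psi(\Sigma)=\min\Big\{\mathrm{TV}(v;I_1)+\Lambda\int_{I_1}|v-x_d|\ :\ v\text{ simple for }\Sigma,\ |v|\le\tfrac12\Big\}.$$
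Otherwise put $\Psi(\Sigma)=0$. Lemma 5 with $v=(x_d)_\Sigma$ gives $\Psi\le d+1$. Seeds outside $I$ do not affect the tessellation of $I_1$ by a regular set.

Choose $\lambda$ such that $\mathbb EY(\lambda,\Lambda)\le\tau_d+\theta$ and $\Pi_\lambda\cap I$ is regular with probability at least $1-\theta$. For $|z|<\frac12$, let $A_z$ solve the problem defining $Y$ with $D$ and $H$ translated by $ze_d$. Since $I\subset D+ze_d$, the function $v=\int_{-1/2}^{1/2}1_{A_z}\,dz-\frac12$ shows that
$$\mathbb E\Psi(\Pi_\lambda\cap I)\le\tau_d+\theta .$$

*Step 2: gluing.* Cover all but volume $\theta$ of $\mathcal X$ by finitely many disjoint closed cubes inside $\mathcal X$. Choose them so that on each, $u$ is affine with gradient parallel to an edge, and $p$ is nearly equal to a constant $p_0$. Pack each of them with parallel small cubes $R$ of side $l=(\lambda/(mp_0))^{1/d}$. For large $n$, the small cubes cover all but volume $2\theta$ of $\mathcal X$.

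Map $R$ onto $I$ so that $\nabla u$ points along $e_d$. If the oscillation of $p$ is small enough and $n$ is large, the image of $S\cap R$ is within $\theta$ of $\Pi_\lambda\cap I$ in total variation. So it is regular with probability at least $1-2\theta$, and its value $\Psi_R$ has mean at most $\tau_d+C\theta$.

For regular $R$ with center $z$, transport the minimizer $v$ back to $R$ and set $u^R=u(z)+l|\nabla u|v$ on the cells with seeds in $R$. Let $\zeta^R$ be a $1/(\theta l)$-Lipschitz cutoff equal to $1$ on $R_4$ and to $0$ outside $R_3$. Define
$$u_n=u_S+\sum_{R\text{ regular}}(\zeta^R)_S\,(u^R-u_S).$$
Then $|u_n-u_S|=O(m^{-1/d})$, which gives the uniform convergence on $\Omega_n$.

In a regular cube, every cell meeting $R_1$ lies within distance $\delta l$ of its seed. Hence $u_n=u^R$ on $R_5$, and the correction has compact support in $R_2$. Moreover,
$$\int_{R_1}|u^R-u_S|\le l|\nabla u||R|(\Psi_R/\Lambda+\delta)\le C\theta^2l|R| .$$
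Lemma 5, applied on the shell $R_2\setminus R_5$, gives
$$\mathrm{TV}(u_n;R_2)\le(|\nabla u|\Psi_R+C\theta)|R| .$$

Let $O$ be $\mathcal X^{\delta_n}$ with the sets $R_2$ of all regular cubes removed. Near $O$ we have $u_n=u_S$. On $\Omega_n$, the set $\widehat O$ lies in $\mathcal X^{3\delta_n}$ and misses $R_3$ for every regular $R$. So its expected volume on this event is at most $C\theta+o(1)$, and Lemma 5 bounds $\mathrm{TV}(u_n;O)$ accordingly. We conclude that
$$\limsup_n\mathbb E\Big[1_{\Omega_n}\int_{\mathcal X^{\delta_n}}\rho_n\,d|Du_n|\Big]\le\tau_d\int_{\mathcal X}\rho|\nabla u|+C\theta \tag{12}$$
for any uniformly bounded deterministic weights $\rho_n\ge0$ that converge to $\rho$ locally uniformly in $\mathcal X$. Here $C$ does not depend on $\theta$.

*Step 3: back to the graph.* Consider first the edges between non-seeds, conditionally on $S$. Deleting the seeds destroys none of these edges, so we may use $\pi_n$ for the remaining sample. By (10), edges longer than $\delta_n$ contribute $o(1)$. For the others we use that, for every weight $F\ge0$,
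$$\int F(x)\,|u_n(x+\xi)-u_n(x)|\,dx\le\int\sup_{0\le z\le1}F(y-z\xi)\,|\langle\xi,\nu(y)\rangle|\,d|Du_n|(y),$$
where $\nu(y)$ is the normal of the facet at $y$. Take $F(x)=p(x)p(x+\xi)\pi_n(x,x+\xi)$, integrate over $|\xi|\le\delta_n$, and divide by $\sigma_nr^{d+1}$. By (10) and dominated convergence, the result is at most $\int_{\mathcal X^{\delta_n}}\rho_n\,d|Du_n|$ for weights as in (12).

If an edge joins a seed $x$ to a point $y$, then $|x-s(y)|\le2|x-y|$. Hence $|u_n(x)-u_n(y)|=O(|x-y|+m^{-1/d})$. By (10), the expected sum over all such edges is $O(m^{1-1/d}nr^d)$. This is $o(n^2r^{d+1})$ by (9). Taking $\theta$ small completes the proof. ■

#### A.4.4 Conclusion

Let $\gamma>0$. Choose $A$ with $Q(A)\le Q^*+\gamma$ for which the size constraint is strict. If necessary, this is achieved by adding a small ball to the smaller cluster of an optimal partition. For small $\theta$, choose $u$ as in Lemma 12 with
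$$\|u-1_A\|_{L^1(\mathcal X)}\le\theta^2,\qquad\int_{\mathcal X}\rho|\nabla u|\le\mathrm{cut}(A)+\theta .$$
On $\Omega_n$ and for large $n$, every level set $\{u_n>z\}$ with $z\in(\theta,1-\theta)$ is within $2\theta$ of $A$ in $L^1(\mathcal X)$. By Lemma 10, with probability tending to one they all belong to $\mathcal F_n$, and their empirical volumes are within $C\theta$ of $\mathrm{vol}(A)$. One of them has cut at most $\mathrm{cut}_n(u_n)/(1-2\theta)$. So for small $\theta$ there are events $\Omega_n'$ of probability tending to one with
$$\limsup_n\mathbb E\big[Q_n(A_n)1_{\Omega'_n}\big]\le\tau_dQ^*+C\gamma. \tag{13}$$

In the other direction, pass to a subsequence along which the conclusions of Lemmas 10 and 11 hold almost surely. Whenever $Q_n(A_n)$ has a finite limit along some indices, a subsequence of $A_n$ converges in $L^1(\mathcal X)$ to a set $B\in\mathcal F$ with
$$\tau_dQ^*\le\tau_dQ(B)\le\lim Q_n(A_n). \tag{14}$$
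It follows that $\mathbb P(Q_n(A_n)<\tau_dQ^*-\gamma)\to0$. Together with (13) and Markov's inequality, this proves the first assertion.

Now pass to a further subsequence along which $Q_n(A_n)\to\tau_dQ^*$ almost surely. Then the sets $A_n$ are precompact in $L^1(\mathcal X)$, and by (14) every limit point is optimal. Since the initial subsequence was arbitrary, the second assertion follows. ■

### A.5 Proof of Proposition 2

Call an edge *crossing* if its endpoints lie in different cells. If a crossing edge starts at a non-seed $x$, the distances from $x$ to its two nearest seeds differ by at most $2\varepsilon$. For fixed $x$, this has probability at most
$$Cm^2\int\varepsilon(|\xi|+\varepsilon)^{d-1}e^{-cm|\xi|^d}\,d\xi=O(\varepsilon m^{1/d}).$$
The expected number of edges between two seeds is $O(m^2\varepsilon^d)=o(m)$. Since the graph is symmetric, the expected number of crossing edges is therefore $O(n^2\varepsilon^{d+1}m^{1/d})+o(m)=o(m)$.

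Two fixed points $x,y\in\mathcal X$ share a cell only if one of them is at distance at least $|x-y|/2$ from $S$. This has probability at most $2e^{-cm|x-y|^d}$. Hence $\mathbb E\sum_sP(C_s)^2\le C/m$. By Cauchy–Schwarz, the cells touched by crossing edges have total mass tending to zero in probability.

Let $B_n$ be the union of these cells and of all cells whose seeds lie in $B$. Then $B_n$ cuts no edge, and $P(B_n\triangle B)\to0$ in probability. The assumptions imply those of Lemma 10, so $B_n\in\mathcal F_n$ with probability tending to one. On this event $Q_n(B_n)=0$, which is minimal. ■
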